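# Learning non-deterministic probabilistic automata for model checking at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract** A model learned from finite executions is useful for verification only if it also predicts infinite behavior. Mao et al. (2016) proved that the probability of each temporal logic formula converges when the generating system is deterministic. We remove the determinism assumption and find the optimal rate. A single learner applies to all finite labeled Markov chains, Markov decision processes and continuous-time Markov chains. From $N$ executions it builds a model in which all properties testable with $m$ states have relative error of order $m/\sqrt N$ in probability, and $m\sqrt{\ln\ln N/N}$ almost surely. No identifiability, rank or ergodicity condition is needed. For discrete-time systems with known bounds on the number of states and the smallest non-zero probability, we also prove a PAC bound of order $m^c/\sqrt N$, without assuming that states are distinguishable. In such a bound, $c$ must grow with the number of states.

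**Keywords** Probabilistic model checking · Hidden Markov models · Linear time temporal logic · Convergence rates

## 1 Introduction

Probabilistic model checking computes the probability that a system satisfies a formal specification (Baier and Katoen 2008). When no system model is available, one can try to learn it from recorded executions. The executions are finite, while formulas of linear time temporal logic (LTL) describe infinite runs. A good fit to the data therefore does not by itself justify the answers of the model checker.

Mao et al. (2016) supplied a justification for *deterministic* systems, in which the observed symbols determine the current state. Their Theorems 1–3 show that ALERGIA identifies the structure of such a system in the limit, and that the probability of each fixed formula converges. Convergence is almost sure in discrete time and in probability in continuous time. They give no rate, and they leave open both non-deterministic systems and probably approximately correct (PAC) guarantees.

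Determinism is lost as soon as a system makes a random choice that its next output does not reveal. In this paper we treat such systems, and we bound the error for all properties simultaneously.

### 1.1 Related work

Identification of deterministic models in the limit goes back to Carrasco and Oncina (1994), de la Higuera and Thollard (2000) and Sen et al. (2004). Tappler et al. (2021) give an active learner for deterministic Markov decision processes. Quantitative results typically assume a separation between states, as in the PAC bounds of Clark and Thollard (2004) and the stability theory of Wieczyński (2026).

Denis and Esposito (2004) identify non-deterministic probabilistic automata in the limit, and Denis et al. (2006) obtain convergence rates for multiplicity automata. Both concern distributions on finite strings. Finite-sample results for hidden Markov models and their controlled versions use rank conditions (Hsu et al. 2012; Zhang et al. 2026). For finite mixtures, Heinrich and Kahn (2018) show that pointwise and minimax rates differ. We find a similar difference in the dependence on the size of the property.

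On the verification side, Jaeger et al. (2014) and Daca et al. (2016) study linear-time distances between Markov chains. Bazille et al. (2020) learn chains with observable states. They obtain uniform bounds for CTL and show that no single error bound can cover all of LTL. Yang et al. (2022) show that unbounded LTL objectives are not PAC learnable without information such as a lower bound on the transition probabilities.

We borrow several techniques. Selection among countably many closed hypotheses follows Cover (1973) and Dembo and Peres (1994). Entrywise perturbation bounds for a known structure are classical (O'Cinneide 1993; Chatterjee 2012). Couvreur et al. (2003) exploited the backward determinism of LTL tableaux in model checking. Resolution of singularities was brought into statistical learning by Watanabe (2009).

### 1.2 Contribution and outline

Theorems 1–3 extend the convergence guarantees of Mao et al. to all finite systems, with rates that are uniform over properties of a given size. Convergence is almost sure in continuous time too. The main new step is that every system, with arbitrary real parameters, is equivalent to a member of one of countably many families whose parameters depend in a Lipschitz way on the probabilities of short strings.

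Theorem 4 is the PAC bound. It rests on a stability inequality that holds even where the parameters cannot be recovered. Theorem 5 gives the lower bounds.

Our learner is not a state-merging algorithm, and its constants are not explicit. For non-deterministic decision processes the bounds concern finite-memory schedulers. For deterministic ones they cover the optimum over all schedulers.

Section 2 fixes notation, Sect. 3 describes the learner, and Sect. 4 contains the convergence analysis. Two facts about system models that involve no sampling are proved in the Appendix.

## 2 Preliminaries

### 2.1 Stochastic system models

Fix finite alphabets $\Sigma^{\rm in}$ and $\Sigma^{\rm out}$.

**Definition 1** A *labeled Markov decision process (MDP)* consists of a finite state set $Q$, an initial distribution $\mathbb I$, a labeling $L:Q\to\Sigma^{\rm out}$, and a distribution $\delta(q,\alpha,\cdot)$ on $Q$ for each state $q$ and input $\alpha$. It is a *labeled Markov chain (LMC)* if there is only one input, which we then omit. A *continuous-time Markov chain (CTMC)* is an LMC with exit rates $R(q)>0$. Its delay in state $q$ is exponential with rate $R(q)$.

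A model is *deterministic* if it has one initial state and, for each state and input, the possible successors have distinct labels. We assume this only where stated.

The *structure* $G$ of a model consists of $Q$, $L$ and the supports of $\mathbb I$ and $\delta$. Its *parameter* $\theta$ lists the non-zero values of $\mathbb I$ and $\delta$ and, for a CTMC, the numbers $x_q=e^{-R(q)}\in(0,1)$. The possible parameters form a convex set $\Theta_G$, which is open in its affine hull. We identify a parameter with its model, and $\|\cdot\|$ is the maximum norm.

### 2.2 Strings

For an MDP $\mathcal M$, a *word* is a string $w=\sigma_0\alpha_1\sigma_1\dots\alpha_n\sigma_n$, of size $|w|=n$. Let $p_{\mathcal M}(w)$ be the probability of these outputs when these inputs are applied.

For a CTMC we round delays down to integers. A word is then $w=\sigma_0j_0\sigma_1\dots j_{n-1}\sigma_n$, of size $n+\sum_i j_i$, and

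$$p_{\mathcal M}(w)=\sum_{q_0,\dots,q_n:\ L(q_i)=\sigma_i}\mathbb I(q_0)\prod_{i<n}x_{q_i}^{j_i}(1-x_{q_i})\,\delta(q_i,q_{i+1}).$$

In both cases there are finitely many words of each size, and $p_\theta(w)$ is a polynomial in $\theta$ with integer coefficients. Put

$$d_\ell(\mathcal M,\mathcal M')=\max_{|w|\le\ell}|p_{\mathcal M}(w)-p_{\mathcal M'}(w)|.$$

Two models are *equivalent* if $d_\ell=0$ for all $\ell$. Equivalent MDPs have the same trace distribution under every scheduler that sees only inputs and outputs.

Equivalent CTMCs have the same distribution of timed traces. To see this, fix $\sigma_0,\dots,\sigma_n$. The displayed numbers are the moments of a finitely supported measure on the vectors $(x_{q_0},\dots,x_{q_{n-1}})$, and so they determine that measure. Dividing by $\prod_i(1-x_{q_i})$ gives the joint law of labels and rates, and hence of labels and delays.

Hilbert's basis theorem gives the following fact.

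**(H)** For any structures $G,G'$ there is an $\ell$ such that all polynomials $h_w=p_\theta(w)-p_{\theta'}(w)$ lie in the ideal of $\mathbb R[\theta,\theta']$ generated by those with $|w|\le\ell$. In particular, $d_\ell(\theta,\theta')=0$ implies equivalence.

### 2.3 Specification languages

It is convenient to combine a scheduler and a property in one object.

**Definition 2** A *tester* consists of a finite set $B$, maps $\iota:\Sigma^{\rm out}\to B$ and $u:B\times\Sigma^{\rm in}\times\Sigma^{\rm out}\to B$, input distributions $\gamma(b,\cdot)$, and a family $\mathcal F\subseteq2^B$. It starts in $\iota(\sigma_0)$. In state $b$ it draws an input $\alpha$ from $\gamma(b,\cdot)$, observes the next output $\sigma$, and moves to $u(b,\alpha,\sigma)$. It accepts if the set of states it visits infinitely often belongs to $\mathcal F$.

Every $\omega$-regular property, and hence every LTL formula, has a deterministic Muller automaton. Such an automaton with $m$ states, combined with a scheduler with $s$ deterministically updated memory states, is a tester with $ms$ states.

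**Definition 3** A *query of size $m$* is a tester with at most $m$ states. For LMCs and CTMCs, an LTL formula with at most $\log_2m$ temporal operators is also a query of size $m$.

We write $P_{\mathcal M}(\varphi)$ for the probability of a query $\varphi$. On a CTMC, queries refer to the label sequence; timed properties are treated in Theorem 3. We measure relative error by

$$\operatorname{re}(a,b)=|\ln a-\ln b|,$$

with $\operatorname{re}(0,0)=0$, and $\operatorname{re}(a,b)=\infty$ if exactly one argument is zero. For probabilities, $|a-b|\le\operatorname{re}(a,b)$.

**Example 1** Two difficulties arise without determinism. First, modify a fair coin so that in each step, with probability $s$, it silently enters a state that outputs $H$ forever. As $s\to0$, all word probabilities tend to those of the fair coin. Yet $\Diamond\Box H$ has probability 1 for every $s>0$, and probability 0 for the fair coin. Estimating the word probabilities consistently is therefore not enough.

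Second, choose one of two coins with biases $1/2\pm s$ uniformly, and toss it forever. Each word probability is within $O(s^2)$ of its value at $s=0$. Thus, even for a known structure, the parameters need not be Lipschitz functions of the word probabilities.

## 3 Learning stochastic models

### 3.1 Data representation

We use the geometric sampling of Mao et al. The data are independent executions with uniformly random inputs, each stopped with probability $\lambda\in(0,1)$ before every transition. A word $w$ with $n$ transitions is a prefix of an execution with probability $\kappa(w)p_{\mathcal M}(w)$, where $\kappa(w)=((1-\lambda)/|\Sigma^{\rm in}|)^n$.

Among the first $N$ executions, let $f_N(w)$ be the fraction with prefix $w$. Let $g_N(w)$ be the fraction that have at least $n$ transitions and begin with the inputs of $w$. Define

$$\Delta_N=\sup_w|f_N(w)-\kappa(w)p_{\mathcal M}(w)|+\sup_w|g_N(w)-\kappa(w)|.$$

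For every model $\mathcal M'$ and word $w$,

$$\Big|\big(g_N(w)p_{\mathcal M'}(w)-f_N(w)\big)-\kappa(w)\big(p_{\mathcal M'}(w)-p_{\mathcal M}(w)\big)\Big|\le\Delta_N.\tag{1}$$

Call the sample *$t$-typical* if $1\le t\le N^{1/4}/8$ and $\Delta_N\le4t/\sqrt N$.

**Lemma 1** *For $1\le t\le N^{1/4}/8$, the sample is $t$-typical with probability at least $1-4e^{-2t^2}$. Almost surely it is $\sqrt{\ln\ln N}$-typical for all large $N$.*

*Proof* Order the strings lexicographically and embed this countable order in $\mathbb R$. The extensions of a string form an interval of the order. The same holds for input strings. Each supremum in $\Delta_N$ is therefore at most $2\sup|F_N-F|$, for some distribution function $F$ and its empirical version $F_N$. Now use

$$P\big(\sup|F_N-F|>t/\sqrt N\big)\le2e^{-2t^2}$$

(Massart 1990), and the almost sure bound $\limsup_N\sqrt{N/\ln\ln N}\,\sup|F_N-F|\le1/\sqrt2$ (Chung 1949). □

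### 3.2 Charts

The learner searches through sets of models on which neither difficulty of Example 1 occurs.

**Definition 4** A *chart* is a triple $(G,Z,\ell)$. Here $\ell$ is a positive integer, and $Z$ is a non-empty compact subset of $\Theta_G$ defined by finitely many polynomial equations and weak inequalities with integer coefficients. We require

$$\|\theta-\theta'\|\le\ell\,d_\ell(\theta,\theta')\qquad\text{for all }\theta,\theta'\in Z.\tag{2}$$

Being a chart is a first-order statement about the real field. By Tarski's decision procedure, all charts can be enumerated by an algorithm.

**Lemma 2** *For every $\theta_0\in\Theta_G$, some chart $(G,Z,\ell)$ contains a parameter equivalent to $\theta_0$.*

*Proof* Take $\ell_0$ from (H) with $G'=G$. Put $\Phi(\theta)=(p_\theta(w))_{|w|\le\ell_0}$ and $y=\Phi(\theta_0)$. The real numbers algebraic over $\mathbb Q(y)$ form a real closed field $\mathbb F$.

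The statement "there is $\theta\in\Theta_G$ with $\Phi(\theta)=y$" has coefficients in $\mathbb F$ and is true over $\mathbb R$. By the Tarski–Seidenberg transfer principle it is true over $\mathbb F$ (Basu et al. 2006, Chap. 2). Let $\theta^*$ be a solution over $\mathbb F$. By (H), it is equivalent to $\theta_0$.

Each coordinate $\theta^*_e$ is a simple root of its minimal polynomial over $\mathbb Q(y)$. Clearing denominators gives a polynomial $\psi_e(Y,X)$ with integer coefficients such that

$$\psi_e(y,\theta^*_e)=0,\qquad\partial_X\psi_e(y,\theta^*_e)\ne0.$$

By the implicit function theorem, the zeros of $\psi_e$ near $(y,\theta^*_e)$ form the graph $X=s_e(Y)$ of a Lipschitz function.

Let $W$ be a closed box with rational corners and with $\theta^*$ in its interior. Let $Z$ consist of the points of $W$ in the affine hull of $\Theta_G$ that satisfy $\psi_e(\Phi(\theta),\theta_e)=0$ for all $e$. This set is compact and contains $\theta^*$. If $W$ is small enough, then $Z\subset\Theta_G$ and $\theta_e=s_e(\Phi(\theta))$ throughout $Z$. Hence (2) holds for all sufficiently large $\ell\ge\ell_0$. □

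The parameter $\theta_0$ need not be algebraic or computable. Only polynomial relations among parameters are enumerated.

### 3.3 The algorithm

Fix an algorithm that enumerates the charts, writing polynomials in dense form. For $N\ge3$ put $\ell_N=\lceil\ln\ln N\rceil$ and

$$D_N(\theta)=\max_{|w|\le\ell_N}|g_N(w)p_\theta(w)-f_N(w)|.$$

**Algorithm 1**

1. Run the enumeration for $\ell_N$ steps.
2. For each chart $(G,Z,\ell)$ produced, in order, find $\theta\in Z$ with $D_N(\theta)\le\min_ZD_N+1/N$.
3. Return the first of these models that satisfies $D_N(\theta)\le N^{-1/4}$. If there is none, return a fixed default model.

We denote the output by $\mathcal M_N$. The algorithm needs neither $\lambda$ nor any bound on the system.

After counting prefixes, it runs in time $N^{o(1)}$. Indeed, step 2 can be done by bisection with $O(\ln N)$ feasibility problems. Each has at most $\ell_N$ variables and $(\ln N)^{O(1)}$ constraints, of degree $O(\ell_N)$ and coefficient length $(\ln N)^{O(1)}$. Feasibility can be decided, and an algebraic solution found, in time $(\ln N)^{O(\ell_N)}$ (Basu et al. 2006, Chap. 13). This is an asymptotic statement: the sample size at which a suitable chart appears can be enormous.

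## 4 Consistency and convergence analysis

As in Mao et al., we first consider structure and parameters, and then pass to system properties.

**Theorem 1** *For every MDP or CTMC $\mathcal M$ there are an equivalent model $\mathcal M^*$, with parameter $\theta^*$, and constants $C,N_0$ with the following property. If $N\ge N_0$ and the sample is $t$-typical, then $\mathcal M_N$ has the structure of $\mathcal M^*$, and its parameter satisfies*

$$\|\theta_N-\theta^*\|\le Ct/\sqrt N.$$

*Proof* By Lemma 2 there is a first chart $(G,Z,\ell)$ containing a parameter $\theta^*$ equivalent to $\mathcal M$.

Consider an earlier chart, with parameter set $Z'$. The compact sets $\{\theta\in Z':d_j(\theta,\mathcal M)=0\}$ decrease with $j$ and have empty intersection, so one of them is empty. There are finitely many earlier charts. By compactness there are thus $j$ and $\epsilon>0$ such that, on all of them,

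$$\max_{|w|\le j}\kappa(w)|p_\theta(w)-p_{\mathcal M}(w)|\ge\epsilon.$$

Choose $N_0\ge3$ so that for $N\ge N_0$ step 1 produces $(G,Z,\ell)$, $\ell_N\ge\max(j,\ell)$, and $2N^{-1/4}<\epsilon$.

A $t$-typical sample has $\Delta_N\le N^{-1/4}/2$. By (1), $D_N\ge\epsilon-\Delta_N>N^{-1/4}$ on every earlier chart. Also $D_N(\theta^*)\le\Delta_N$. Hence the point $\theta_N$ found in $Z$ satisfies $D_N(\theta_N)\le\Delta_N+1/N\le N^{-1/4}$, and it is returned. Applying (1) again gives

$$\kappa(w)|p_{\theta_N}(w)-p_{\theta^*}(w)|\le2\Delta_N+1/N\le9t/\sqrt N\qquad(|w|\le\ell).$$

The claim follows from (2). □

The next lemma is proved in the Appendix. Its tester case is a standard consequence of spanning forest formulas.

**Lemma 3** *For every structure $G$ there is a constant $C_G$ such that every query $\varphi$ of size $m$ satisfies $P_\theta(\varphi)=U(\theta)/V(\theta)$ on $\Theta_G$. Here $U$ and $V\neq0$ are polynomials with non-negative coefficients and degree at most $C_Gm$. In particular, $P_\theta(\varphi)$ is either identically zero or everywhere positive on $\Theta_G$.*

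We can now state the main result.

**Theorem 2** *For every MDP or CTMC $\mathcal M$ there are constants $C,N_0$ such that the following holds for $N\ge N_0$ and $1\le t\le N^{1/4}/8$. With probability at least $1-4e^{-2t^2}$,*

$$\operatorname{re}\big(P_{\mathcal M_N}(\varphi),P_{\mathcal M}(\varphi)\big)\le\frac{Cmt}{\sqrt N}\qquad\text{for all }m\text{ and all queries }\varphi\text{ of size }m.\tag{3}$$

*Almost surely, (3) holds with $t=\sqrt{\ln\ln N}$ for all large $N$.*

*Proof* By Lemma 1 it suffices to consider a $t$-typical sample. In the proof of Theorem 1, $\theta_N$ and $\theta^*$ lie in a fixed compact set $Z\subset\Theta_G$, on which all coordinates are bounded away from zero. Corresponding coordinates therefore have ratio in $[e^{-\epsilon},e^{\epsilon}]$, where $\epsilon=C't/\sqrt N$.

A polynomial with non-negative coefficients and degree at most $D$ then changes by a factor in $[e^{-D\epsilon},e^{D\epsilon}]$. By Lemma 3 the relative error is at most $2C_Gm\epsilon$. Finally, $P_{\theta^*}(\varphi)=P_{\mathcal M}(\varphi)$ by equivalence. □

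Queries are closed under complement. So almost surely, from some sample size on, the learned model has exactly the right queries of probability 0 and of probability 1. For an LMC and any $\epsilon>0$, the relative error also tends to zero uniformly over all LTL formulas with at most $(1/2-\epsilon)\log_2N$ temporal operators.

For timed properties we obtain a bound in total variation. It covers, in particular, the time-bounded sub-CSL formulas of Mao et al.

**Theorem 3** *Let $\mathcal M$ be a CTMC. Both assertions of Theorem 2 remain true when (3) is replaced by*

$$|P_{\mathcal M_N}(A)-P_{\mathcal M}(A)|\le Ct\sqrt{(1+T)/N}$$

*for all $T\ge0$ and all events $A$ determined by the timed trace up to time $T$.*

*Proof* Consider a $t$-typical sample. Write $r(q,q')=R(q)\delta(q,q')$ for the jump intensities of $\mathcal M^*$, including self-loops, and $r'$ for those of $\mathcal M_N$. The Kullback–Leibler divergence between their laws of timed state paths on $[0,T]$ is

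$$KL(\mathbb I^*,\mathbb I_N)+E_{\mathcal M^*}\int_0^T\sum_{q'}\Big(r\ln\frac r{r'}-r+r'\Big)(q_s,q')\,ds,$$

where the sum is over the common support. Each summand is at most $(r-r')^2/r'$. Likewise, the first term is at most $\sum_q(\mathbb I^*(q)-\mathbb I_N(q))^2/\mathbb I_N(q)$.

On $Z$, the non-zero intensities and initial probabilities are Lipschitz in $\theta$ and bounded away from zero. The divergence is therefore $O((1+T)\|\theta_N-\theta^*\|^2)$. Apply Pinsker's inequality and Theorem 1. □

For a deterministic model, call two states equivalent if the models started in them are equivalent. Let $\mathcal M/{\sim}$ be the quotient of the reachable part by this relation. Call a chart $(G,Z,\ell)$ *reduced* if $G$ is deterministic, all its states are reachable, and for each $\theta\in Z$ any two states differ on some word of size at most $\ell$. This condition is decidable.

**Corollary 1** *Let $\mathcal M$ be a deterministic MDP or CTMC, and run Algorithm 1 with reduced charts only. Then Theorems 1–3 hold with $\mathcal M^*$ isomorphic to $\mathcal M/{\sim}$. In particular, the structure of $\mathcal M/{\sim}$ is identified almost surely. For an MDP, (3) also holds for the optimal probabilities $P^{\max}(\varphi)$ and $P^{\min}(\varphi)$ over all schedulers, for all properties $\varphi$ with a deterministic Muller automaton of $m$ states.*

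*Proof* In a deterministic model, the behavior from a reachable state is the conditional behavior after any input and label string that leads to it. Thus the parameter that Lemma 2 provides for $\mathcal M/{\sim}$ again has pairwise inequivalent states. Differing on a given word is an open condition, so shrinking $W$ and increasing $\ell$ makes the chart reduced.

The proofs of Theorems 1–3 now apply unchanged. Matching states reached by the same string gives an isomorphism between $\mathcal M^*$ and $\mathcal M/{\sim}$.

The optimal probabilities are attained by memoryless randomized schedulers on the product with the automaton. For the maximum, select an accepting end component in each maximal end component that contains one. Randomize uniformly within the selected components, and elsewhere maximize the probability of reaching them (cf. Baier and Katoen 2008, Sect. 10.6). For the minimum, complement the automaton.

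A tester can track the state of a deterministic structure. So in both $\mathcal M^*$ and $\mathcal M_N$, each optimal probability is an optimum over one common family of testers with $|Q|m$ states, where $Q$ is their common state set. Inequality (3) holds uniformly over this family. □

The constants so far depend on the unknown system. For a PAC bound, let $\mathcal K(k,\eta)$ be the class of MDPs with at most $k$ states whose non-zero initial and transition probabilities are at least $\eta>0$. By Example 1, parameters are not Lipschitz in the word probabilities on this class. The probabilities of queries nevertheless are, as we show in the Appendix.

**Proposition 1** *For all $k,\eta$ there are $\ell,c,C$ and $\epsilon>0$ with the following property. If $\mathcal M,\mathcal M'\in\mathcal K(k,\eta)$ and $d_\ell(\mathcal M,\mathcal M')\le\epsilon$, then every query $\varphi$ of size $m$ satisfies*

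$$\operatorname{re}\big(P_{\mathcal M}(\varphi),P_{\mathcal M'}(\varphi)\big)\le Cm^c\,d_\ell(\mathcal M,\mathcal M').$$

Let $\widetilde{\mathcal M}_N$ minimize $\max_w|g_N(w)p_{\mathcal M'}(w)-f_N(w)|$ over $\mathcal M'\in\mathcal K(k,\eta)$. Only finitely many words contribute, and the class is a finite union of compact sets, so a minimizer exists.

**Theorem 4** *There are constants $c,C$, depending only on $k,\eta,\lambda$ and the alphabets, such that the following holds for every $\mathcal M\in\mathcal K(k,\eta)$, every $N$, and $1\le t\le\sqrt N/C$. With probability at least $1-4e^{-2t^2}$,*

$$\operatorname{re}\big(P_{\widetilde{\mathcal M}_N}(\varphi),P_{\mathcal M}(\varphi)\big)\le\frac{Cm^ct}{\sqrt N}\qquad\text{for all }m\text{ and all queries }\varphi\text{ of size }m.$$

*Proof* The proof of Lemma 1 shows that $\Delta_N\le4t/\sqrt N$ with the stated probability, for every $t>0$. By (1) with $\mathcal M'=\mathcal M$, the minimum is at most $\Delta_N$. By (1) again,

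$$\kappa(w)\,|p_{\widetilde{\mathcal M}_N}(w)-p_{\mathcal M}(w)|\le2\Delta_N\qquad\text{for all }w.$$

Thus $d_\ell(\widetilde{\mathcal M}_N,\mathcal M)=O(t/\sqrt N)$, and Proposition 1 applies if $C$ is large enough. □

Hence $O(m^{2c}\epsilon^{-2}\ln(2/\zeta))$ executions suffice for relative error $\epsilon\le1$ on all queries of size $m$, with confidence $1-\zeta$. The last theorem shows that the order in (3) is optimal, and that it cannot be attained uniformly over systems.

**Theorem 5** *Consider LMCs with outputs $H$ and $T$.*

*(a) Let $m_N\ge2$ be any sequence of integers. No learner has, for every coin with bias in $(1/4,3/4)$, a maximal relative error over queries of size $m_N$ that is $o(m_N/\sqrt N)$ in probability.*

*(b) Let $k\ge3$ and $\eta\le2^{-k}$. If any learner satisfies the conclusion of Theorem 4, then $c\ge k-2$.*

*Proof* (a) A tester with $m_N$ states can check that the first $m_N-1$ outputs are $H$. For bias $x$, this event has probability $x^{m_N-1}$. Taking the $(m_N-1)$th root of the learned probability would give an estimator with $\sqrt N(\hat x_N-x)\to0$ in probability, for every $x$.

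The divergence between single executions under biases $x$ and $x+h$ is $O(h^2)$. For $h=a/\sqrt N$ with a small constant $a>0$, the two sample laws therefore have total variation distance at most $1/2$. Put $e_N(x)=P_x(|\hat x_N-x|\ge h/2)$. Then $e_N(x)+e_N(x+h)\ge1/2$, so $\int_{1/4}^{3/4}e_N$ stays bounded away from zero. But $e_N\to0$ pointwise, which contradicts dominated convergence.

(b) We use moment matching, as in Heinrich and Kahn (2018). Put $r=k-2$ and let $s>0$ be small. The model $\mathcal M_0$ chooses an even $j\in\{0,\dots,r\}$ with probability $2^{1-r}\binom rj$, and then tosses a coin of bias $1/2+js$ forever. The model $\mathcal M_1$ does the same with odd $j$. Each coin needs two states, so both models belong to $\mathcal K(k,\eta)$.

Put $b=1/2+rs$. The probability of a string of $n$ tosses, as a function of the bias, has $r$th derivative bounded in absolute value by $(2n)^rb^n$ on $[1/2,b]$. Its probabilities in the two models differ by $2^{1-r}$ times an $r$th finite difference, hence by at most $(2ns)^rb^n$. Both probabilities are at least $(1-b)^n$. The $\chi^2$ divergence between single executions is thus at most

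$$\sum_{n\ge1}\lambda(1-\lambda)^{n-1}(2ns)^{2r}\Big(\frac{2b^2}{1-b}\Big)^n=O(s^{2r})\qquad(s\to0).$$

For $N=\lfloor as^{-2r}\rfloor$ with a small constant $a>0$, the sample laws have total variation distance at most $1/4$.

Let $\varphi$ test whether the excess of heads over tails reaches $v=\lceil r/s\rceil$ before it reaches $-v$. This query has size $m=2v+1$. For bias $x$ its probability is $1/(1+((1-x)/x)^v)$. This equals $1/2$ for $j=0$ and is at least $1-e^{-4r}$ for $j\ge1$. Consequently

$$P_{\mathcal M_1}(\varphi)-P_{\mathcal M_0}(\varphi)\ge2^{-r}-e^{-4r}>0.$$

Take $t=2$. Since $8e^{-8}+1/4<1$, some output of the learner satisfies the guarantee for both models. Hence

$$2^{-r}-e^{-4r}\le4Cm^c/\sqrt N=O(s^{r-c}).$$

Letting $s\to0$ gives $c\ge r$. □

## 5 Conclusion

Determinism is not needed to learn, from finite executions, a model that is reliable for unbounded temporal properties. For each finite system, queries of size $m$ can be learned simultaneously with relative error of the optimal order $m/\sqrt N$. Uniformly over $\mathcal K(k,\eta)$, the dependence on $N$ is the same and the dependence on $m$ remains polynomial.

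We have not determined the best exponent in Theorem 4. It is finite, and at least $k-2$ for small $\eta$. It would also be useful to replace the enumeration of charts by a practical search. Corollary 1 gives almost sure identification of deterministic CTMCs, but it does not decide the question of Mao et al. whether ALERGIA with the F-test achieves this.

## Appendix: Stability of query probabilities

### Overview

We first prove Lemma 3. We then prove a Lipschitz bound for each single query, with no control over its constant. Finally, resolution of singularities bounds that constant by a fixed number of derivatives, which Lemma 3 controls.

### Rational expressions

We use the tree and forest formulas for a Markov chain with $n$ states (see Pitman and Tang 2018). They apply to each of the following families:

- the stationary probabilities of an irreducible chain;
- the probabilities of first entering an almost surely reached set at its various states;
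- the expected numbers of visits to states before such a set is entered.

In each family, all members are ratios of polynomials in the transition probabilities, with non-negative coefficients, degree at most $n$, and a common positive denominator.

*Proof of Lemma 3* Let $\varphi$ be a tester. The product chain on $Q\times B$ has transition probabilities

$$A_\theta((q,b),(q',b'))=\sum_{\alpha:\ u(b,\alpha,L(q'))=b'}\gamma(b,\alpha)\,\delta(q,\alpha,q').\tag{4}$$

These are linear forms in $\theta$ with non-negative coefficients, so the recurrent classes do not depend on $\theta$. Almost surely, a run enters a recurrent class and visits all its states infinitely often. Acceptance is therefore absorption in a fixed union of classes. The forest formula and the initial distribution give degree at most $|Q|m+1$.

Now let $\varphi$ be an LTL formula with $j\le\log_2m$ temporal operators, written with next and until. Let $\Psi$ consist of $\varphi$, its until-subformulas, and the arguments of its next operators. Let $a_i\in\{0,1\}^\Psi$ record their truth values at position $i$. There are at most $2m$ such vectors. The expansion law for until gives a fixed function $\operatorname{pre}$ with

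$$a_i=\operatorname{pre}(L(q_i),a_{i+1}).$$

Let $\xi(q,a)$ be the probability that $a_0=a$ when the chain starts in $q$. This event is $\omega$-regular. By the tester case, the support of $\xi$ does not depend on $\theta$.

*Recurrent states.* Fix a recurrent class of the LMC, with stationary distribution $\pi$. Define a backward chain on pairs whose first component lies in this class. It moves from $(q',a')$ to $(q,\operatorname{pre}(L(q),a'))$ with probability $\pi(q)\delta(q,q')/\pi(q')$. The identity

$$\xi(q,a)=\sum_{q',a':\ \operatorname{pre}(L(q),a')=a}\delta(q,q')\,\xi(q',a')$$

shows that $\pi(q)\xi(q,a)$ is a stationary distribution of the backward chain. Its support is thus a union of recurrent classes of that chain.

Start the original chain from $\pi$. Almost surely, every pair $(q_i,a_i)$ lies in this support, and the backward transition from $(q_{i+1},a_{i+1})$ to $(q_i,a_i)$ has positive probability. The class containing $(q_0,a_0)$ is therefore a shift-invariant function of the run. By ergodicity it is almost surely constant. So the support is a single recurrent class, which does not depend on $\theta$, and the tree formula on that class expresses $\pi(q)\xi(q,a)$.

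*Transient states.* Let $\nu(q)$ be the expected number of visits to $q$ up to and including the first visit to a recurrent state. Then

$$\nu(q')=\mathbb I(q')+\sum_{q\text{ transient}}\nu(q)\delta(q,q').$$

Define a second backward chain on the pairs $(q',a')$ with $\nu(q')>0$. It halts with probability $\mathbb I(q')/\nu(q')$. For transient $q$, it moves to $(q,\operatorname{pre}(L(q),a'))$ with probability $\nu(q)\delta(q,q')/\nu(q')$.

This chain halts almost surely. Its probabilities telescope along a path. So when started at a recurrent $q$, it traces in reverse the initial path conditioned on entering the recurrent states at $q$. Let $\rho(q,a)$ be the probability that, from $(q,a)$, it halts in a pair that marks $\varphi$ as true. The strong Markov property gives

$$P_\theta(\varphi)=\sum_{q\text{ recurrent},\ \nu(q)>0}\ \sum_a\nu(q)\,\xi(q,a)\,\rho(q,a).\tag{5}$$

*Degrees.* By the tree and forest formulas, $\pi$ and $\nu$ are ratios with non-negative coefficients and degree bounded in terms of $|Q|$. The same then holds for the transition probabilities of both backward chains, over a common denominator. These chains have $O(|Q|m)$ states. Hence $\rho$, and $\xi$ on each recurrent class, are such ratios of degree $O(m)$, each family with a common denominator. The number of distinct denominators in (5) is bounded in terms of $|Q|$, which proves the lemma. □

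### A Lipschitz bound for one query

Fix discrete-time structures $G,G'$ and an $\ell$ satisfying (H). Put $\Theta=\Theta_G\times\Theta_{G'}$ and $H=\sum_{|w|\le\ell}h_w^2$.

**Lemma 4** *For every query $\varphi$ and compact $K\subset\Theta$ there is a constant $C_{\varphi,K}$ such that $|P_\theta(\varphi)-P_{\theta'}(\varphi)|\le C_{\varphi,K}\sqrt H$ on $K$.*

*Proof* Size plays no role here, so we may assume that $\varphi$ is a tester. Let $J$ be the ideal generated by the $h_w$ with $|w|\le\ell$ in the ring of continuous functions on $\Theta$. By (H), it contains every $h_w$. It suffices to show that the difference of probabilities lies in $J$. By inclusion–exclusion, we need only treat the event that the tester eventually stays in a set $S\subseteq B$.

Let $A=A_\theta\oplus A_{\theta'}$, with the blocks given by (4). Let $E$ be the diagonal projection onto the states whose tester component is in $S$. Let $v$ be the row vector of the two initial distributions, with the second negated. Then

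$$a_{ij}=vA^i(EA)^j\mathbf 1$$

is the difference between the two probabilities that the tester is in $S$ at times $i,\dots,i+j-1$. This is a finite linear combination of the $h_w$ with constant coefficients, so $a_{ij}\in J$. The difference we want is $\lim_i\lim_ja_{ij}$. Both limits exist, by monotonicity in each model.

For a substochastic matrix $X$, let $X^*$ be the Cesàro limit of its powers. It is the projection onto $\ker(X-I)$ along $\operatorname{im}(X-I)$. Let $\chi$ be the characteristic polynomial of $X$ with all factors $z-1$ removed. By the Cayley–Hamilton theorem on $\operatorname{im}(X-I)$,

$$X^*=\chi(X)/\chi(1).$$

For $X=A$, the multiplicity of the eigenvalue 1 is the number of recurrent classes. For $X=EA$, it is the number of recurrent classes whose tester components all lie in $S$. Both numbers are constant on $\Theta$. In both cases, therefore, the coefficients of $\chi/\chi(1)$ are continuous on $\Theta$. It follows that

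$$\lim_i\lim_ja_{ij}=vA^*(EA)^*\mathbf 1$$

is a finite combination of the $a_{ij}$ with continuous coefficients, and so it lies in $J$. □

### Uniformity over queries

We use the theorem of Hironaka (1964) in the form given by Atiyah (1970). Let $H$ be real analytic and not identically zero near a point of $\mathbb R^n$. Then some open neighborhood of the point is the image of a proper analytic map $\pi$ from an $n$-dimensional real analytic manifold, with the following property. Each point of the manifold has local coordinates $u$, centered at that point, in which $H\circ\pi$ is a monomial times a nowhere vanishing analytic function.

**Lemma 5** *Let $\Theta\subseteq\mathbb R^n$ be open, let $K\subset\Theta$ be compact, and let $H\ge0$ be a polynomial. There are a compact set $K'$ with $K\subseteq K'\subset\Theta$, an integer $c\ge1$ and a constant $C$ with the following property. If $F$ is smooth on $\Theta$ and $|F|\le C_F\sqrt H$ on $K'$ for some finite $C_F$, then*

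$$|F|\le C\sqrt H\ \max_{|\beta|\le c}\ \sup_{K'}|\partial^\beta F|\qquad\text{on }K.$$

*Proof* The case $H\equiv0$ is trivial. Otherwise, apply the resolution theorem near each point of $K$, with neighborhoods inside $\Theta$. By properness and compactness, $K$ is covered by the images of finitely many closed coordinate cubes, centered at the origin, on which the monomial form holds. Let $K'$ be the union of these images.

Since $H\ge0$, all exponents in the monomials are even. So on each cube, $\sqrt{H\circ\pi}$ lies between two positive multiples of $|u^a|$, for a multi-index $a$. Let $c\ge1$ bound $|a|$ over all cubes.

On one cube, put $f=F\circ\pi$. The hypothesis gives $f=O(|u^a|)$. Hence $\partial_i^jf$ vanishes on $\{u_i=0\}$ for all $j<a_i$. These identities persist under differentiation in the other variables. Applying Taylor's formula in $u_1,\dots,u_n$ in turn yields

$$|f(u)|\le|u^a|\,\sup|\partial^af|,$$

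where the supremum is over the cube. By the chain rule, this supremum is at most a constant, independent of $F$, times $\max_{|\beta|\le c}\sup_{K'}|\partial^\beta F|$. □

*Proof of Proposition 1* There are finitely many pairs $G,G'$ with at most $k$ states each. Choose one $\ell$ that satisfies (H) for all of them. It then suffices to treat a single pair. Regard $\Theta$ as an open subset of its affine hull, and let $K\subset\Theta$ be the compact set on which all parameters are at least $\eta$.

If $H$ has no zero on $K$, then $d_\ell$ has a positive lower bound there, and we choose $\epsilon$ below it. Otherwise, fix a zero $z_0\in K$. It is a pair of equivalent models.

Let $\varphi$ be a query of size $m$. Its two probabilities agree at $z_0$. By Lemma 3, either both vanish on $\Theta$, and there is nothing to prove, or both are positive on $\Theta$. In the latter case put

$$F=\ln P_\theta(\varphi)-\ln P_{\theta'}(\varphi).$$

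Take $K'$ and $c$ from Lemma 5. They do not depend on $\varphi$. Both probabilities are bounded away from zero on $K'$, so Lemma 4 shows that $F$ satisfies the hypothesis of Lemma 5.

On the convex hull of $K'$, all parameters are at least some $\eta'>0$. If $U\ne0$ has non-negative coefficients and degree at most $D$, then comparing monomials gives

$$|\partial^\beta U|\le(D/\eta')^{|\beta|}\,U$$

on this hull. For $|\beta|\ge1$, the derivative $\partial^\beta\ln U$ is a fixed linear combination of products of ratios $\partial^{\beta'}U/U$ whose orders sum to $|\beta|$. It is therefore $O(D^{|\beta|})$.

By Lemma 3, the derivatives of $F$ of orders $1,\dots,c$ are thus $O(m^c)$ on the hull, with constants independent of $\varphi$. Since $F(z_0)=0$, the mean value theorem gives the same bound for $F$ itself. Lemma 5 now yields $|F|=O(m^c\sqrt H)=O(m^cd_\ell)$ on $K$. □
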